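# A short proof of strong convergence for a general-type proximal point algorithm with composite operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Sow proved that a proximal point scheme in a real Hilbert space converges strongly to a common solution of a monotone inclusion, a convex minimization problem and a fixed point problem for a composite mapping. His assumptions include the existence of such a solution, demiclosedness and conditions on the step sizes. We give a short proof of the full theorem. It uses a single inequality, examined only at those indices where the distance to the solution fails to drop appreciably. It needs no a priori bound on the iterates, no auxiliary lemma on real sequences, and no separate treatment of the monotone and non-monotone cases. The restrictions on the constants in the viscosity term are replaced by strong monotonicity of the operator that selects the limit.

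**Keywords:** Proximal point algorithm, Monotone inclusion problem, Quasi-nonexpansive mapping, Viscosity approximation, Strong convergence

## Introduction

Let $H$ be a real Hilbert space and let $K\subset H$ be nonempty, closed and convex. Given $\sigma,\alpha>0$, a mapping $S:K\to H$ is *$\sigma$-strongly monotone*, respectively *$\alpha$-inverse strongly monotone*, if for all $x,y\in K$
$$\langle Sx-Sy,x-y\rangle\ge\sigma\|x-y\|^2,\qquad\text{respectively}\qquad \langle Sx-Sy,x-y\rangle\ge\alpha\|Sx-Sy\|^2 .$$
A mapping $T:K\to K$ with nonempty fixed point set $Fix(T)$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in K$ and $p\in Fix(T)$. A mapping $T:K\to K$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2,\qquad x,y\in K.$$

For an inverse strongly monotone $A$ and a maximal monotone $B$, consider the inclusion
$$0\in Ax+Bx, \tag{1}$$
with solution set $(A+B)^{-1}(0)$. It is a variational inequality when $B$ is a normal cone, and a composite minimization problem when $A$ is a gradient and $B$ is a subdifferential.

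The forward-backward method [1, 2] solves (1) by iterating $J^B_{\lambda}(I-\lambda A)$, where $J_\lambda^B=(I+\lambda B)^{-1}$. For $A=0$ it reduces to the proximal point algorithm [3, 4], which need not converge in norm, as Güler [5] showed. Halpern [6], Moudafi [7] and Yamada [8] obtained norm convergence of fixed point iterations by adding a vanishing term that selects one solution. Marino and Xu [9] studied the version
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nM)Tx_n, \tag{2}$$
with $T$ nonexpansive, $f$ a contraction, and $M$ bounded, linear and strongly positive.

Sow [10] combined these methods. Starting from $x_0\in K$, his scheme is
$$
\begin{cases}
u_n=\operatorname{argmin}_{u\in K}\Big[g(u)+\dfrac1{2\lambda_n}\|u-x_n\|^2\Big],\\[2mm]
v_n=\theta_nu_n+(1-\theta_n)Tu_n,\qquad T:=T_1\circ T_2,\\[1mm]
z_n=J^B_{\lambda_n}(v_n-\lambda_nAv_n),\\[1mm]
x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)z_n\big),
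\end{cases}\tag{3}
$$
where $P_K$ is the metric projection. We group the standing assumptions as follows.

**(A1)** $A:K\to H$ is $\alpha$-inverse strongly monotone, $B:H\to2^H$ is maximal monotone with domain in $K$, and $g:K\to(-\infty,+\infty]$ is proper, lower semi-continuous and convex. The mapping $T_1:K\to K$ is quasi-nonexpansive, $T_2:K\to K$ is firmly nonexpansive, $I-T$ is demiclosed at $0$ (Definition 1), and
$$\Gamma:=Fix(T_1)\cap Fix(T_2)\cap(A+B)^{-1}(0)\cap\operatorname{argmin}_K g\neq\emptyset .$$

**(A2)** $\alpha_n,\theta_n\in(0,1)$, and
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_n\theta_n(1-\theta_n)>0,\qquad0<\lambda\le\lambda_n\le d<2\alpha .$$

**Theorem 1** (Sow [10, Theorem 2]) *Assume (A1), (A2) and $\lambda_n<1$. Let $f:K\to K$ be $b$-Lipschitzian, let $M:K\to H$ be $\mu$-strongly monotone and $L$-Lipschitzian, and suppose that*
$$0<\eta<2\mu/L^2,\qquad 0<\gamma b<\eta(\mu-L^2\eta/2).$$
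*Then the sequence $\{x_n\}$ in (3) converges strongly to the unique $x^*\in\Gamma$ such that*
$$\langle\eta Mx^*-\gamma f(x^*),\,x^*-p\rangle\le0,\qquad\forall p\in\Gamma. \tag{4}$$

In [10] the condition on $\lambda_n$ is printed as $\lambda_n\in(\lambda,d)\subset(0,\min\{1,2\alpha\})$. We read it with $\lambda>0$ and $d<2\alpha$, as the proof given there requires. Example 1 shows that the statement is false if either endpoint is allowed.

The proof in [10] first bounds the iterates through a contraction estimate for $I-\alpha_n\eta M$. It then shows, one at a time, that four residuals vanish. Weak limits are identified using the resolvent identity, Browder's demiclosedness principle and the maximality of $A+B$. The argument ends with the lemma of Xu [11] if $\|x_n-x^*\|$ is decreasing, and is repeated with the lemma of Maingé [12] if it is not.

We know of no other published proof of Theorem 1 itself, but there are two established ways to shorten arguments of this kind.

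- One can apply a general theorem on sequences of strongly quasi-nonexpansive mappings, such as those of Aoyama and Kohsaka [13], Cegielski and Zalas [14] (see also [15, Theorem 2.17]), or Khatibzadeh and Mohebbi [16]. Aoyama [17] treats a related Halpern scheme in this way.
- One can use a scalar lemma with a hypothesis on subsequences, as in Saejung and Yotkaew [18] or He and Yang [19]. Barros et al. [20, Lemma 3.1] give a recent lemma of this type and apply it to Halpern's iteration in $\mathbb R^n$.

Both routes place the central step in the quoted result, and boundedness of the iterates is still proved separately. This suggests the following question.

**Q1** Can Theorem 1 be proved directly, without a preliminary bound on the iterates and without any such convergence theorem or scalar lemma?

We show that it can. One iteration of (3) is viewed as a path of five segments, whose length is the only residual we need. Strong monotonicity, applied at the end of the path, gives inequality (12) for $s_n=\|x_n-x^*\|^2$. At the indices where $s_n-s_{n+1}\le\varepsilon\alpha_n$, this inequality yields boundedness, vanishing of the residual and smallness of $s_{n+1}$. At all other indices $s_n$ decreases, so no further estimate is needed.

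Several ingredients are known. The set identities in Lemma 3 are standard (see [21, Chapters 4 and 26] and [10, Lemma 10]). So is the addition of descent inequalities along a composition [22, Section 2.1]. Sorting indices by whether the squared distance drops by a multiple of the step size is a classical device for subgradient methods [23], and Maingé's indices correspond to $\varepsilon=0$. Our contribution is to arrange these ideas so that one inequality does the work of all the stages described above.

## Preliminaries

We write $\rightharpoonup$ for weak convergence. The facts recalled here can be found in [21]. For $x,y,p\in H$,
$$\|x-p\|^2-\|y-p\|^2=2\langle x-y,y-p\rangle+\|x-y\|^2=2\langle x-y,x-p\rangle-\|x-y\|^2. \tag{5}$$
A nonempty closed convex set $C$ is weakly closed, its projection $P_C$ is nonexpansive, and a point $y\in C$ equals $P_Cx$ exactly when
$$\langle x-y,y-p\rangle\ge0,\qquad\forall p\in C. \tag{6}$$

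Let $S$ be maximal monotone and $t>0$. The resolvent $J^S_t$ is single-valued and defined on all of $H$, and $y=J_t^Sx$ means $x-y\in tSy$. By the definition of maximal monotonicity,
$$0\in Sp\iff\langle w,x-p\rangle\ge0\ \text{ whenever } w\in Sx. \tag{7}$$
We extend $g$ by $+\infty$ outside $K$. Its subdifferential $\partial g$ is then maximal monotone, the zeros of $\partial g$ are the minimizers of $g$, and the first line of (3) reads $u_n=J^{\partial g}_{\lambda_n}x_n$.

**Definition 1** An operator $S$, possibly set-valued, is *demiclosed at $0$* if $w_n\in Sy_n$, $w_n\to0$ and $y_n\rightharpoonup q$ imply $0\in Sq$.

The next two lemmas are classical, and we include their proofs.

**Lemma 1** *Maximal monotone operators on $H$ and inverse strongly monotone mappings $K\to H$ are demiclosed at $0$.*

*Proof* Let $w_n,y_n,q$ be as in Definition 1. If $S$ is maximal monotone and $w\in Sx$, pass to the limit in $\langle w-w_n,x-y_n\rangle\ge0$ and apply (7). If $S$ is $\alpha$-inverse strongly monotone, then $q\in K$ and $\alpha\|w_n-Sq\|^2\le\langle w_n-Sq,y_n-q\rangle\to0$, so $Sq=0$. $\square$

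**Lemma 2** *Let $C$ be nonempty, closed and convex, and let $F:C\to H$ be $\sigma$-strongly monotone and $\kappa$-Lipschitzian. Then exactly one $x^*\in C$ satisfies $\langle Fx^*,p-x^*\rangle\ge0$ for all $p\in C$.*

*Proof* By (6), the solutions are the fixed points of $P_C(I-tF)$, for any $t>0$. This mapping multiplies squared distances by at most $1-2t\sigma+t^2\kappa^2$, so Banach's theorem applies for small $t$. $\square$

## Main results

We begin with a normalization. Fix $p_0\in\Gamma$ and replace $A$ and $B$ by $A-Ap_0$ and $B+Ap_0$. This preserves (A1) and $\Gamma$. It also preserves (3), whose third line says that $v_n-z_n\in\lambda_n(Av_n+Bz_n)$. We may therefore assume that $Ap_0=0$, and hence that $0\in Bp_0$.

**Lemma 3** *Assume (A1), and let $Ap_0=0$ for some $p_0\in\Gamma$. Then $\Gamma$ is the set of common zeros of $\partial g$, $I-T$, $A$ and $B$. A point $p\in K$ belongs to $\Gamma$ if and only if, for every $x\in K$,*
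$$\langle w,x-p\rangle\ge0\qquad\text{for all } w\in\partial g(x)\cup Bx, \tag{8}$$
$$\langle x-Tx,x-p\rangle\ge\tfrac12\|x-Tx\|^2,\qquad\langle Ax,x-p\rangle\ge\alpha\|Ax\|^2. \tag{9}$$
*In particular, $\Gamma$ is closed and convex.*

*Proof* If $-Aq\in Bq$, then $\alpha\|Aq\|^2\le\langle Aq,q-p_0\rangle\le0$, the second inequality by monotonicity of $B$. Thus $Aq=0$ and $0\in Bq$. If $Tq=q$, then
$$\|q-p_0\|^2\le\|T_2q-p_0\|^2\le\|q-p_0\|^2-\|q-T_2q\|^2,$$
so $T_2q=q$ and $T_1q=q$. The reverse implications are obvious, and the first assertion follows.

By (7), condition (8) says that $p$ is a zero of both $\partial g$ and $B$. For $p\in\Gamma$, condition (9) follows from $Ap=0$ and from $\|Tx-p\|\le\|T_2x-p\|\le\|x-p\|$ together with (5). Conversely, (9) with $x=p$ gives $Tp=p$ and $Ap=0$. Finally, each inequality in (8) and (9) is affine and continuous in $p$, so $\Gamma$ is closed and convex. $\square$

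We now prove Theorem 1 in a slightly stronger form.

**Theorem 2** *Assume (A1) and (A2). Let $M,f:K\to H$ be Lipschitzian with constants $L$ and $b$, let $\eta,\gamma>0$, and suppose that $F:=\eta M-\gamma f$ is $\sigma$-strongly monotone for some $\sigma>0$. Then the sequence $\{x_n\}$ in (3) converges strongly to the unique solution $x^*\in\Gamma$ of (4).*

Under the hypotheses of Theorem 1 we have $\gamma b<\eta\mu$, so $F$ is strongly monotone with $\sigma=\eta\mu-\gamma b$. Thus Theorem 2 contains Theorem 1.

*Proof* Normalize $A$ and $B$ as above. The mapping $F$ is Lipschitzian with constant $\kappa:=\eta L+\gamma b$, so $x^*$ exists and is unique by Lemmas 2 and 3. By (A2) there is $\theta>0$ with $\theta\le\theta_n\le1-\theta$ for all $n$. Put
$$s_n:=\|x_n-x^*\|^2,\qquad y_n:=v_n-\lambda_nAv_n,\qquad w_n:=\eta Mz_n-\gamma f(x_n).$$
The points $x_n,u_n,v_n,z_n$ lie in $K$. Scheme (3) says that $x_{n+1}=P_K(z_n-\alpha_nw_n)$ and
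$$\frac{x_n-u_n}{\lambda_n}\in\partial g(u_n),\quad\frac{u_n-v_n}{1-\theta_n}=(I-T)u_n,\quad\frac{v_n-y_n}{\lambda_n}=Av_n,\quad\frac{y_n-z_n}{\lambda_n}\in Bz_n. \tag{10}$$
The path traced by one iteration has length
$$r_n:=\|x_n-u_n\|+\|u_n-v_n\|+\|v_n-y_n\|+\|y_n-z_n\|+\|z_n-x_{n+1}\|.$$

**Step 1: One inequality.** Write $\Delta(x,y):=\|x-x^*\|^2-\|y-x^*\|^2$, and apply (5) with $p=x^*$ to each segment of the path. In view of (10),
$$
\begin{aligned}
\Delta(x_n,u_n)&\ge\|x_n-u_n\|^2&&\text{by (8)},\\
\Delta(u_n,v_n)&\ge\Big(\frac1{1-\theta_n}-1\Big)\|u_n-v_n\|^2&&\text{by (9)},\\
\Delta(v_n,y_n)&\ge\Big(\frac{2\alpha}{\lambda_n}-1\Big)\|v_n-y_n\|^2&&\text{by (9)},\\
\Delta(y_n,z_n)&\ge\|y_n-z_n\|^2&&\text{by (8)},\\
\Delta(z_n,x_{n+1})&\ge\|z_n-x_{n+1}\|^2+2\alpha_n\langle w_n,x_{n+1}-x^*\rangle&&\text{by (6)}.
\end{aligned}
$$
The five squared lengths sum to at least $r_n^2/5$. With $c:=\frac15\min\{\theta,\,2\alpha/d-1\}>0$, addition gives
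$$s_n-s_{n+1}\ge c\,r_n^2+2\alpha_n\langle w_n,x_{n+1}-x^*\rangle. \tag{11}$$
Both $x_n$ and $z_n$ are within $r_n$ of $x_{n+1}$, so $\|w_n-Fx_{n+1}\|\le\kappa r_n$. By strong monotonicity of $F$,
$$\langle w_n,x_{n+1}-x^*\rangle\ge\langle Fx^*,x_{n+1}-x^*\rangle+\sigma s_{n+1}-\kappa r_n\sqrt{s_{n+1}}.$$
Insert this in (11) and use $2\kappa r_n\sqrt{s_{n+1}}\le\sigma s_{n+1}+\kappa^2r_n^2/\sigma$. For every $n$ we obtain
$$\frac{s_n-s_{n+1}}{\alpha_n}\ \ge\ \Big(\frac c{\alpha_n}-\frac{\kappa^2}\sigma\Big)r_n^2+\sigma s_{n+1}+2\langle Fx^*,x_{n+1}-x^*\rangle. \tag{12}$$

**Step 2: The indices of slow descent.** Fix $\varepsilon>0$ and let
$$N:=\{n:\ s_n-s_{n+1}\le\varepsilon\alpha_n\}.$$
This set is infinite, since otherwise $\sum\alpha_n=\infty$ would force $s_n\to-\infty$.

For $n\in N$ the right side of (12) is at most $\varepsilon$. The coefficient of $r_n^2$ tends to $+\infty$, and the other two terms add up to
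$$\sigma\big\|x_{n+1}-x^*+\sigma^{-1}Fx^*\big\|^2-\sigma^{-1}\|Fx^*\|^2 .$$
Hence $\{x_{n+1}\}_{n\in N}$ is bounded, and $r_n\to0$ as $n\to\infty$ in $N$.

Suppose that $x_{n+1}\rightharpoonup q$ along a subsequence of $N$. Along it, $u_n$, $v_n$ and $z_n$ also converge weakly to $q$. The four quotients in (10) tend to $0$, because their denominators are at least $\min\{\lambda,\theta\}$. All four operators in (10) are demiclosed at $0$, by (A1) and Lemma 1. So $q\in\Gamma$ by Lemma 3, and $\langle Fx^*,q-x^*\rangle\ge0$ by (4). Since every bounded sequence has a weakly convergent subsequence, it follows that
$$\liminf_{n\to\infty,\ n\in N}\langle Fx^*,x_{n+1}-x^*\rangle\ge0.$$
Returning to (12), we find $m\in N$ such that
$$\sigma s_{n+1}\le2\varepsilon\qquad\text{for all } n\in N \text{ with } n\ge m. \tag{13}$$

**Step 3: Conclusion.** If $n\notin N$, then $s_{n+1}<s_n$. By induction from $n=m$, the bound in (13) therefore holds for every $n\ge m$. As $\varepsilon$ was arbitrary, $s_n\to0$. $\square$

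As in [10], one hypothesis can be dropped when $T_1$ is nonexpansive.

**Theorem 3** *If $T_1$ is nonexpansive, Theorem 2 holds without the assumption that $I-T$ is demiclosed at $0$.*

*Proof* In this case $T$ is nonexpansive. Expanding $\|Tx-Ty\|^2\le\|x-y\|^2$ shows that $I-T$ is $\frac12$-inverse strongly monotone, so Lemma 1 supplies the omitted assumption. $\square$

The following example is not part of the proof. It justifies our reading of the condition on $\lambda_n$ in Theorem 1.

**Example 1** Take $H=K=\mathbb R$, $g=0$, $B=0$, $Ax=2x$, $T_1=T_2=M=I$, $f\equiv1$ and $\eta=\gamma=1$. The hypotheses of Theorem 1 on the operators and constants hold with $\alpha=\frac12$, $\mu=\frac34$, $L=1$ and $b=\frac18$. Here $\Gamma=\{0\}$, and (3) becomes
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-2\lambda_n)x_n .$$

(a) Let $\alpha_n=1/(n+2)$, $\lambda_n=1/(2n+2)$ and $x_0=\frac12$. Then $x_n=\frac12$ for all $n$. Thus $\lambda=0$ cannot be allowed.

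(b) With $t_k=1/(k+9)$, let $\alpha_{2k}=6t_k$, $\alpha_{2k+1}=t_k$, and
$$2\lambda_{2k}-1=\frac{1-8t_k}{1-6t_k},\qquad2\lambda_{2k+1}-1=\frac{1+2t_k}{(1-t_k)(1+4t_k)} .$$
Then $\lambda_n\in(\frac12,1)$. Starting from $x_0=-\frac12$, we get $x_{2k}=-\frac12$ and $x_{2k+1}=\frac12+2t_k$ for all $k$. Thus $d=2\alpha$ cannot be allowed.

## Application to composite minimization

We finish by recovering the application in [10, Theorem 5].

**Problem 1** Minimize $\Psi+\Phi$ over $H$, where $\Psi:H\to(-\infty,+\infty]$ is proper, lower semi-continuous and convex, and $\Phi:H\to\mathbb R$ is convex and Fréchet differentiable with $\frac1\alpha$-Lipschitzian gradient.

**Theorem 4** *Let $\Psi$ and $\Phi$ be as in Problem 1, and take $K=H$, $A=\nabla\Phi$ and $B=\partial\Psi$ in (3). Suppose that the remaining hypotheses of Theorem 2 hold, including $\Gamma\ne\emptyset$. Then $\{x_n\}$ converges strongly to a solution of Problem 1 that also minimizes $g$ and is fixed by $T_1$ and $T_2$.*

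*Proof* By the Baillon–Haddad theorem [24], a $\frac1\alpha$-Lipschitzian gradient of a convex function on $H$ is $\alpha$-inverse strongly monotone. The operator $\partial\Psi$ is maximal monotone, and the zeros of $\nabla\Phi+\partial\Psi$ are the minimizers of $\Psi+\Phi$. Theorem 2 now applies. $\square$
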